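# Reuniting the twins: Reconstruction of a matrix variate normal instance from its two Gram matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gemini estimators of a separable covariance $A\otimes B$ see an $f\times m$ data matrix $X$ only through $X^TX$ and $XX^T$. We ask what this reduction loses, and show that it often loses nothing: the two Gram matrices determine $X$ up to sign. If the spectra of $A$ and $B$ are bounded and dispersed, and $X$ is not close to square, a semidefinite program recovers $\pm X$ exactly, with exponentially small failure probability. Under sparsity conditions the program can be run with the Gemini estimates in place of $A$ and $B$. The Gram matrices are then asymptotically sufficient in the sense of Le Cam. For weakly dependent rows and columns, we find the threshold for exact reconstruction, including its constant.

## 1. Introduction

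Data matrices in genomics, imaging and spatiotemporal statistics often have both dependent rows and dependent columns. A standard model for one such $f\times m$ matrix is
$$X=B^{1/2}ZA^{1/2}\sim\mathcal N_{f,m}(0,A\otimes B),$$
where $Z$ has independent standard normal entries. Zhou [18] showed that one instance suffices to estimate $A$ and $B$ when their inverses are sparse. The baseline Gemini estimators of that paper are functions of the pair
$$T=(X^TX,\;XX^T).$$

Their error bounds carry the factors
$$C_A=\frac{\sqrt m\,\|A\|_F}{\operatorname{tr}A}\ge1,\qquad C_B=\frac{\sqrt f\,\|B\|_F}{\operatorname{tr}B}\ge1.$$
To reduce this cost, the Flip-Flop variant in [18] returns to the raw data and forms weighted products such as $X^T\widehat B^{-1}X$. This suggests that $T$ discards information, and discards more of it as $C_A$ and $C_B$ grow.

We ask whether that is so. How much of $X$ is lost in passing to its two Gram matrices?

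### 1.1. Our approach and contributions

The pair $T$ reveals the singular values and both sets of singular vectors. It does not reveal the sign with which each left vector is attached to its right vector. These signs matter, since choosing them at random gives a matrix nearly orthogonal to $X$. We show that the dependence in the data identifies them. For $f\le m$, our results are as follows.

1. If $C_A$, $C_B$ and $m/f$ are bounded away from $1$, a semidefinite program recovers $\pm X$ from $T$ and approximate values of $A$ and $B$.
2. Under sparsity conditions, Gemini's own output is a good enough approximation. Every procedure based on $X$, including Flip-Flop, can then be reproduced from $T$.
3. Under weak dependence, exact reconstruction has the sharp threshold
$$(\sqrt m-\sqrt f)^2\,(C_A^2-1)(C_B^2-1)=2\log f .$$

Thus the quantities that inflate Gemini's error bounds also determine when its inputs reveal the data.

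Given $T$, the signs follow an Ising model whose couplings are dependent functions of the singular vectors. We control the couplings through a quantitative Schur convexity property of integrals over the orthogonal group. No local spectral law is needed.

Section 2 defines the method, and Section 3 states and discusses the main results. Sections 4 and 5 give the technical bounds behind them. We conclude in Section 6. All proofs are in the Appendix.

### 1.2. Notation

We assume $5\le f\le m$, transposing $X$ if necessary. Put
$$\Theta=A^{-1},\qquad \Phi=B^{-1},\qquad \alpha^2=C_A^2-1,\qquad \beta^2=C_B^2-1 .$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\circ$ for the entrywise product and $[\cdot,\cdot]$ for the commutator.

For a symmetric $n\times n$ matrix $\Xi$ with eigenvalues $\xi_k$, let $\Xi^\circ=\Xi-(\operatorname{tr}\Xi/n)I$ and
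$$\operatorname{var}(\Xi)=\|\Xi^\circ\|_F^2/n=n^{-2}\sum_{k<l}(\xi_k-\xi_l)^2 .$$
A correlation matrix is a positive semidefinite matrix with unit diagonal. The positive constants $c,C$ depend only on the constants in the assumptions, and their values can differ between occurrences.

## 2. The model and the method

### 2.1. Problem definition: The missing signs

Almost surely $X$ has singular values $\sigma_1>\dots>\sigma_f>0$. Let $\bar u_i$ and $\bar v_i$ be the corresponding unit eigenvectors of $XX^T$ and $X^TX$, with signs fixed by any convention. The matrices with Gram pair $T$ are
$$X_\varepsilon=\sum_{i=1}^f\varepsilon_i\sigma_i\bar u_i\bar v_i^T,\qquad \varepsilon\in\{\pm1\}^f .$$
Write $X=X_{\varepsilon^*}$.

The density of $X$ is proportional to $\exp\{-\frac12\operatorname{tr}(\Phi X\Theta X^T)\}$. In singular value coordinates, Lebesgue measure is the product of a measure on the singular values and two Haar measures. It is therefore invariant under changes of sign, and
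$$\mathbb P(\varepsilon^*=\varepsilon\mid T)\propto\exp\Big(\sum_{i<j}\bar J_{ij}\varepsilon_i\varepsilon_j\Big),\qquad \bar J_{ij}=-\sigma_i\sigma_j(\bar u_i^T\Phi\bar u_j)(\bar v_i^T\Theta\bar v_j).\tag{1}$$
We set $\bar J_{ii}=0$. The global sign cannot be recovered, so we call a reconstruction *exact* if it equals $X$ or $-X$.

### 2.2. The reconstructions

Suppose first that $A$ and $B$ are known. Let $\widehat X_{\rm ML}=X_\varepsilon$, where $\varepsilon$ maximizes (1). No reconstruction based on $T$ has a larger probability of being exact.

For a computable method, take positive definite approximations $\widehat\Theta,\widehat\Phi$ and substitute them in $\bar J$ to get $\widehat J$. Solve
$$\widehat R\in\arg\max\big\{\langle\widehat J,R\rangle:\ R\text{ an }f\times f\text{ correlation matrix}\big\}.\tag{2}$$
Return $\widehat X=X_{\widehat\varepsilon}$, where $\widehat\varepsilon$ is the sign pattern of the first column of $\widehat R$.

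## 3. Theoretical results

We use two assumptions, with fixed constants $\kappa\ge1$ and $\eta>0$.

**(A1)** The eigenvalues of $A$ and $B$ lie in $[1/\kappa,\kappa]$.

**(A2)** $\alpha\ge\eta$, $\beta\ge\eta$ and $m\ge(1+\eta)f$.

For example, an AR(1) covariance with fixed parameter $0<|r|<1$ has bounded spectrum and $\alpha^2\to2r^2/(1-r^2)$.

**Theorem 3.1.** *Suppose that (A1) and (A2) hold. With probability at least $1-Ce^{-cf}$, the following holds simultaneously for all positive definite $\widehat\Theta,\widehat\Phi$ with*
$$\|\widehat\Theta\otimes\widehat\Phi-\Theta\otimes\Phi\|\le c\sqrt{f/m}.\tag{3}$$
*The unique solution of (2) is $\varepsilon^*\varepsilon^{*T}$, and $\widehat X=\pm X$.*

The theorem requires neither sparsity nor an upper bound on $m/f$. Because it is uniform over (3), the approximations may be computed from the data.

Let $\mathcal U(d,M)$ be the set of pairs $(A,B)$ satisfying (A1) and (A2) whose inverse correlation matrices have at most $d$ nonzero entries per row and absolute row sums at most $M$. Here $M$ is fixed and $d$ may grow.

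**Theorem 3.2.** *Suppose that $d^2m\log m=o(f^2)$. Run (2) with the CLIME version of the Gemini estimator [18, Theorem 3.3], so that $\widehat X$ is a function of $T$ alone. For large $f$, uniformly over $\mathcal U(d,M)$,*
$$\mathbb P(\widehat X\ne\pm X)\le 3/m^2+Ce^{-cf}.$$
*If $\zeta$ is an independent fair sign, the same bound holds for the total variation distance between the laws of $\zeta\widehat X$ and $X$. Hence observing $T$ is asymptotically equivalent to observing $X$ over $\mathcal U(d,M)$.*

### 3.1. Discussion

In fixed dimension $T$ is not sufficient, because (1) depends on the parameters. In high dimension (1) concentrates on two points, which can be located without knowing the parameters.

The Flip-Flop estimators are even functions of $X$. Under Theorem 3.2, they can therefore be computed exactly from $T$ with probability tending to one. Any advantage they have over baseline Gemini comes from a better use of the same information.

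The result also bears on data release. Either Gram matrix alone leaves an entire orthogonal factor undetermined. In the setting of Theorem 3.2, publishing both of them exactly discloses $X$ up to sign.

Some form of (A2) is needed for reconstruction. If $A$ or $B$ is a multiple of the identity, then $\bar J=0$ and the signs are independent and fair.

### 3.2. Relaxing the dispersion and shape assumptions

We now locate the transition between these two behaviors. In this subsection $A$ and $B$ are known, and we rescale them so that $\operatorname{tr}A=m$ and $\operatorname{tr}B=f$. Then $\alpha^2=\|A-I\|_F^2/m$ and $\beta^2=\|B-I\|_F^2/f$. Put
$$\Lambda=(\sqrt m-\sqrt f)^2\alpha^2\beta^2 .$$
We replace (A2) by a weak dependence condition.

**(A2′)** As $f\to\infty$, we have $f/m\to\gamma\in(0,1)$ and $\alpha,\beta\to0$, with $\|A-I\|=O(\alpha)$ and $\|B-I\|=O(\beta)$.

**Theorem 3.3.** *Suppose that (A2′) holds and $\Lambda/\log f\to\tau\in(0,\infty)$.*

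*(i) If $\tau>2$, then $\mathbb P(\widehat X_{\rm ML}=\pm X)\to1$.*

*(ii) If $\tau<2$, every reconstruction based on $T$ is exact with probability tending to $0$.*

For two AR(1) factors with a common parameter $r$, the threshold is $r^4\sim\log f/\{2(\sqrt m-\sqrt f)^2\}$.

The next theorem allows nearly square matrices and approximate reconstruction. For nonzero $Y$, let $\operatorname{corr}(Y)=|\langle Y,X\rangle|/(\|Y\|_F\|X\|_F)$.

**Theorem 3.4.** *Suppose that (A1) holds and $m\le Mf$ for a fixed $M$.*

*(i) If $\Lambda\ge C\log f$, then $\widehat X_{\rm ML}$ is exact with probability at least $1-Ce^{-c\Lambda}$.*

*(ii) With probability at least $1-Ce^{-cf}$, we have $\operatorname{corr}(\widehat X_{\rm ML})\ge1-C/(m\alpha^2\beta^2)$.*

*(iii) If $\|A-I\|\,\|B-I\|\le1/2$, every $Y=Y(T)$ satisfies $\mathbb E\operatorname{corr}(Y)^2\le C(m\alpha^2\beta^2+1/f)$.*

*(iv) If $m=f$, every reconstruction based on $T$ is exact with probability at most $1-c$.*

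For fixed dispersions, then, $m-f\ge C\sqrt{f\log f}$ suffices for exact reconstruction. A square matrix can be recovered to relative squared error $O(1/f)$, but not exactly with high probability.

### 3.3. Related work

Efron [7] studied relations between the sample row and column correlations of a single matrix. McCormack and Hoff [13] analyzed the unpenalized partial trace estimator, which is built from the Gram matrices. In fixed dimension and with many replicates, they showed that its worst-case asymptotic variance exceeds that of maximum likelihood by a factor of at least $\max(C_A^2,C_B^2)$. The near-optimal likelihood guarantees of [9, 10] use the raw data. In the Kronecker *sum* model [11], the pair $T$ is exactly sufficient. We know of no earlier asymptotic sufficiency or reconstruction theorem for the Kronecker product model.

The closest work on reconstruction is by Erdős, Gemulla and Terzi [8]. They reduce the recovery of a binary matrix from its two Gram matrices to the choice of signs in Section 2.1, and choose the signs heuristically using the binary entries. In our problem all $2^f$ candidates are feasible, and only their likelihoods distinguish them.

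The relaxation (2) and its Laplacian certificate come from $\mathbb Z_2$ synchronization [1, 4], where sharp thresholds are known for independent couplings. Schur convexity of orbital integrals is also known; see McSwiggen and Novak [14]. Lemma 4.2 is a quantitative form of that property.

## 4. Bounds for the couplings

Write $X=UDV^T$ with $D=\operatorname{diag}(\sigma_i)$, giving each pair $(u_i,v_i)$ an independent fair common sign. Define
$$F=U^T\Phi U,\qquad K=DFD,\qquad N=V^T\Theta V .$$
Let $J_{ij}=-K_{ij}N_{ij}$ for $i\ne j$ and $J_{ii}=0$, so that $J_{ij}=\varepsilon_i^*\varepsilon_j^*\bar J_{ij}$. Let $L=\operatorname{diag}(J\mathbf 1)-J$. For $S\subset\{1,\dots,f\}$, put
$$J(S)=\sum_{i\in S,\,j\notin S}J_{ij},\qquad \lambda(S)=\sum_{i\in S}\sigma_i^2 .$$
Reversing the true signs on $S$ multiplies the likelihood by $e^{-2J(S)}$.

For symmetric $n\times n$ matrices $\Xi$ and $G$, let $\mu_{\Xi,G}$ be the law on the orthogonal group $O(n)$ with Haar density proportional to $\exp\{-\frac12\langle G,O^T\Xi O\rangle\}$. Since $\operatorname{tr}(\Phi X\Theta X^T)=\langle K,N\rangle$, we have two conditional laws:

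- Given $(D,U)$, the matrix $V$ is distributed as the first $f$ columns of $O\sim\mu_{\Theta,K\oplus0}$.
- Given $(D,V)$, the matrix $U$ has law $\mu_{\Phi,DND}$.

### 4.1. Anticoncentration on the orthogonal group

A *plane rotation* is $e^{\theta\Omega}$, where $\Omega=xy^T-yx^T$ and $x,y$ are orthonormal. Call a law on $O(n)$ *$h$-smooth* if it has a smooth Haar density $e^{-H}$ with
$$\frac{d^2}{d\theta^2}H(e^{\theta\Omega}O)\le h$$
for all $O$ and all plane rotations. A plane rotation on the right is also one on the left, so this property is preserved by transposition.

For $\mu_{\Xi,G}$, the second derivative at $\theta=0$ is bounded in absolute value by $\frac12\|[\Omega,OGO^T]\|_F\|[\Omega,\Xi]\|_F$. Hence
$$\mu_{\Xi,G}\ \text{ is }\ 4\|G\|\,\|\Xi^\circ\|\text{-smooth}.\tag{4}$$

**Lemma 4.1.** *Let $O$ have an $h$-smooth law on $O(n)$, with $n\ge5$. Put $\bar n=n+h+1$ and $\nu(n,h)=n^2(n-4)^2/\bar n^5$. Let $W=O^T\Xi O$ and $a\ne b$. Then:*

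*(i) $\mathbb E(y^TOx)^2\ge1/\bar n$ for all unit vectors $x,y$;*

*(ii) $\mathbb EW_{ab}^2\ge\mathbb E[(W^2)_{bb}-W_{bb}^2]/\bar n$;*

*(iii) $\mathbb EW_{ab}^2\ge\mathbb E(W_{aa}-W_{bb})^2/(4h+16)$;*

*(iv) $\mathbb EW_{ab}^2\ge\nu(n,h)\operatorname{var}(\Xi)$.*

### 4.2. Bounds on Laplace transforms

Assume (A1). For $t\ge0$, each of the bounds
$$\sigma_1(Z)\le\sqrt m+\sqrt f+t,\qquad \sigma_f(Z)\ge\sqrt m-\sqrt f-t\tag{5}$$
fails with probability at most $e^{-t^2/2}$ [17]. By (5) and a chi-squared tail bound, the event
$$\mathcal X_0=\{\sigma_1\le3\kappa\sqrt m,\ \ \|X\|_F^2\ge fm/(2\kappa^2)\}$$
has probability at least $1-Ce^{-cm}$. It depends only on $D$.

For a sufficiently large $C_0=C_0(\kappa)$, set
$$\nu_A=\nu(m,C_0m\|\Theta^\circ\|)\operatorname{var}(\Theta),\qquad \nu_B=\nu(f,C_0m\|\Phi^\circ\|)\operatorname{var}(\Phi).$$
Under (A1), $\operatorname{var}(\Theta)\asymp\alpha^2$ and $\operatorname{var}(\Phi)\asymp\beta^2$. Therefore $c\alpha^2/m\le\nu_A\le\kappa^2/m$, and $\nu_B\ge c\beta^2/f$ when $m\le Mf$. Under (A2′), $\nu_A\sim\alpha^2/m$ and $\nu_B\sim\beta^2/f$.

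**Lemma 4.2.** *On $\mathcal X_0$, for every correlation matrix $R$,*
$$\mathbb E\big[e^{-\langle L,R\rangle/2}\,\big|\,D,U\big]\le\exp\Big\{-\frac{\nu_A}4\sum_{i,j}(1-R_{ij}^2)K_{ij}^2\Big\}.$$

Since $\langle L,R\rangle=\langle J,\mathbf 1\mathbf 1^T-R\rangle$, the lemma compares the truth with any feasible point of the relaxation. The next lemma shows that the weights $K_{ij}^2=\sigma_i^2\sigma_j^2F_{ij}^2$ are unlikely to have a small cut.

**Lemma 4.3.** *The following hold on $\mathcal X_0$.*

*(i) If $|S|\le f/2$, then*
$$\mathbb E\Big[\exp\Big(-m\sum_{i\in S,\,j\notin S}F_{ij}^2\Big)\,\Big|\,D\Big]\le e^{-c\beta^2f|S|}.$$

*(ii) For every $S$,*
$$\mathbb P(J(S)\le0\mid D)\le\exp\{-\tfrac12\nu_A\nu_B\lambda(S)\lambda(S^c)\}.$$

## 5. Analysis under weak dependence

The converse in Theorem 3.3 requires two-sided estimates.

**Lemma 5.1.** *Let $n\to\infty$. Suppose that $\operatorname{tr}\Xi=0$, $\delta^2=\operatorname{var}(\Xi)\to0$, $\|\Xi\|=O(\delta)$ and $\|G\|=O(n)$. Let $O\sim\mu_{\Xi,G}$ and $W=O^T\Xi O$. The following hold uniformly in $G$.*

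*(i) Let $\varphi$ be a function of $W$ that is $\ell$-Lipschitz in $O$ for the Frobenius norm. Then $\mathbb P(|\varphi-\mathbb E\varphi|\ge u)\le2e^{-cnu^2/\ell^2}$.*

*(ii) $\max_a\sum_b|\mathbb EW_{ab}^2-\delta^2/n|=o(\delta^2)$.*

*(iii) $\operatorname{Var}\langle\Gamma,W\rangle=(2+o(1))\,\delta^2\|\Gamma\|_F^2/n$, uniformly over traceless symmetric $\Gamma$.*

An exponential tilt by a linear function of $W$ only changes $G$. Part (iii) therefore determines logarithmic moment generating functions to leading order.

## 6. Conclusion

When both covariance factors have dispersed spectra, the two Gram matrices of one rectangular matrix normal instance determine it up to sign. Under sparsity conditions, the reconstruction needs no knowledge of the parameters, and Gemini's reduction of the data is asymptotically lossless.

Several questions remain open:

- Theorem 3.2 requires $d^2m\log m=o(f^2)$, although Theorem 3.1 has no upper limit on $m$.
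- The sharp threshold is proved for maximum likelihood, and we have not shown that (2) attains it.
- Theorem 3.4(iv) rules out reliable exact reconstruction of square matrices, but it does not rule out asymptotic sufficiency.
- Gram matrices pooled over replicates are not covered.

## Appendix: Proofs

### A.1. Proof of Lemma 4.1

(i) This argument works for all $n\ge2$. Write $Ox=y\sin\theta+z\cos\theta$, with $|\theta|<\pi/2$ and $z\perp y$ a unit vector. Rotating back by $\theta$ in the plane of $y$ and $z$ gives a matrix $O'$ with $O'x=z$.

Under Haar measure, $\theta$ is independent of $O'$ and has density proportional to $\cos^{n-2}\theta$. Under our law, its density given $O'$ is therefore proportional to $\cos^{n-2}\theta\,e^{-g(\theta)}$, with $g''\le h$.

Put $t=\sin\theta$ and $s=(n-1)\sin\theta+g'\cos\theta$. Integration by parts gives
$$\mathbb E[\varphi'\cos\theta]=\mathbb E[\varphi s],\tag{6}$$
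where primes denote derivatives in $\theta$. Taking $\varphi=t$ and then $\varphi=s$, we find
$$\mathbb E[ts]=1-\mathbb Et^2,\qquad \mathbb Es^2=n-1+\mathbb E[(g''-1)\cos^2\theta]\le\bar n-2 .$$
By Cauchy–Schwarz, $(1-\mathbb Et^2)^2\le(\bar n-2)\mathbb Et^2$. Hence $\mathbb Et^2\ge1/\bar n$.

We also need a bound on $w=\mathbb Et^2(1-t^2)$. Applying (i) to an orthonormal basis of $y^\perp$ gives $1-\mathbb Et^2\ge(n-1)/\bar n$. Then (6) with $\varphi=t(1-t^2)$ gives
$$(n-1)/\bar n-3w\le\sqrt{w\bar n}.$$
Considering the cases $w\le1/\bar n$ and $w>1/\bar n$ separately, we obtain
$$\mathbb Et^2(1-t^2)\ge(n-4)^2/\bar n^3.\tag{7}$$

(ii) Condition on $v=Oe_b$. The restriction of $O$ to a map $e_b^\perp\to v^\perp$ has an $h$-smooth law on $O(n-1)$. The entry $W_{ab}$ is the inner product of $Oe_a$ with the projection of $\Xi v$ onto $v^\perp$. That projection has squared length $(W^2)_{bb}-W_{bb}^2$, so (i) applies.

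(iii) Condition on the orbit of $O$ under rotation of columns $a$ and $b$. On this circle, $W_{ab}=\frac r2\sin\omega$ and $W_{bb}-W_{aa}=r\cos\omega$, where $r$ and $\omega-2\theta$ are constant. The conditional density $e^{-g(\theta)}$ satisfies $\mathbb E(g')^2=\mathbb Eg''\le h$.

Let $w$ be the conditional mean of $\sin^2\omega$. Integration by parts against $\sin\omega\cos\omega$ gives $2-4w\le\sqrt{wh}$, which forces $w\ge1/(h+4)$. Since $r^2\ge(W_{aa}-W_{bb})^2$, the claim follows.

(iv) We may take $\Xi$ diagonal. With $v=Oe_b$,
$$(W^2)_{bb}-W_{bb}^2=\sum_{k<l}(\xi_k-\xi_l)^2v_k^2v_l^2 .$$
Conditioning on row $k$ of $O$ and applying (i) gives $\mathbb E[v_l^2\mid O^Te_k]\ge(1-v_k^2)/\bar n$. By (7), $\mathbb Ev_k^2v_l^2\ge(n-4)^2/\bar n^4$. Now use (ii). ∎

### A.2. Proof of Lemma 4.2

For symmetric $f\times f$ matrices $G$, let $\Psi(G)$ be the logarithm of the normalizing constant of $\mu_{\Theta,G\oplus0}$. It is a symmetric function of the eigenvalues $g_1,\dots,g_f$ of $G$. The expectation in the lemma equals $\exp\{\Psi(R\circ K)-\Psi(K)\}$.

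Take $G$ diagonal with $g\in[0,\|K\|]^f$, and let $W=O^T\Theta O$. Then $\partial_a\Psi=-\frac12\mathbb EW_{aa}$. Under rotation of columns $a$ and $b$, the derivative of $W_{ab}$ is $W_{bb}-W_{aa}$. The derivative of $H=\frac12\sum_cg_cW_{cc}$ is $(g_a-g_b)W_{ab}$. Integration by parts gives
$$\partial_a\Psi-\partial_b\Psi=\tfrac12(g_a-g_b)\,\mathbb EW_{ab}^2 .$$

On $\mathcal X_0$ we have $\|K\|\le9\kappa^3m$. Hence $\mathbb EW_{ab}^2\ge\nu_A$ by (4) and Lemma 4.1(iv). The function $\widetilde\Psi=\Psi-\frac{\nu_A}4\sum_ag_a^2$ therefore satisfies
$$(g_a-g_b)(\partial_a\widetilde\Psi-\partial_b\widetilde\Psi)\ge0 .$$
By the Schur–Ostrowski criterion [12], $\widetilde\Psi$ is Schur convex on $[0,\|K\|]^f$.

For a correlation matrix $R$, the eigenvalues of $R\circ K$ are majorized by those of $K$ [5]. Thus
$$\Psi(R\circ K)-\Psi(K)\le-\tfrac{\nu_A}4\big(\|K\|_F^2-\|R\circ K\|_F^2\big).\qquad∎$$

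### A.3. Proof of Lemma 4.3

Condition on $(D,V)$. Let $g(U)=\|D_1FD_2\|_F^2$, where $D_1,D_2$ are diagonal with disjoint supports. We may replace $F$ by $F^\circ$ in $g$. Along a plane rotation, the first two derivatives of $F$ have nuclear norm at most $8\|\Phi^\circ\|$. Hence
$$|g''|\le C\|D_1\|^2\|D_2\|^2\|\Phi^\circ\|^2 .$$
If $\mathbb E_t$ denotes expectation under the law of $U$ tilted by $e^{-tg}$, then
$$\log\mathbb Ee^{-t_0g}=-\int_0^{t_0}\mathbb E_tg\,dt.\tag{8}$$
In both applications below, $t_0\|D_1\|^2\|D_2\|^2\le Cm$. Together with (4), this makes all the tilted laws $C_0m\|\Phi^\circ\|$-smooth.

(i) Let $E_S$ be the coordinate projection onto $S$. Take $D_1=E_S$, $D_2=I-E_S$ and $t_0=m$. Work in an eigenbasis of $\Phi^\circ$, with eigenvalues $\phi_k$. Put $P=UE_SU^T$ and $p_k=P_{kk}$. Then
$$g=\tfrac12\|[P,\Phi]\|_F^2=\sum_{k<l}(\phi_k-\phi_l)^2P_{kl}^2 .$$
Apply Lemma 4.1(ii) and (iii) with $O=U^T$ and $\Xi=E_S$. Since $P^2=P$,
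$$\mathbb E_tP_{kl}^2\ge\frac cm\mathbb E_t\big[p_k(1-p_k)+p_l(1-p_l)+(p_k-p_l)^2\big]=\frac cm\mathbb E_t\big[p_k(1-p_l)+p_l(1-p_k)\big].$$
We have $\sum\phi_k=0$ and $\sum p_k=|S|\le f/2$, so
$$\sum_{k,l}(\phi_k-\phi_l)^2p_k(1-p_l)=(f-|S|)\sum_kp_k\phi_k^2+|S|\sum_k(1-p_k)\phi_k^2+2\Big(\sum_kp_k\phi_k\Big)^2\ge|S|\sum_k\phi_k^2 .$$
Thus $\mathbb E_tg\ge c\beta^2f|S|/m$, and (8) gives the claim.

(ii) Let $R_{ij}=1$ if $i$ and $j$ lie on the same side of the cut, and $R_{ij}=0$ otherwise. Lemma 4.2 gives
$$\mathbb E[e^{-J(S)}\mid D,U]\le e^{-\nu_Ag/2},\qquad g=\sum_{i\in S,\,j\notin S}\sigma_i^2\sigma_j^2F_{ij}^2 .$$
Take $D_1=DE_S$, $D_2=D(I-E_S)$ and $t_0=\nu_A/2$. Lemma 4.1(iv) gives $\mathbb E_tg\ge\nu_B\lambda(S)\lambda(S^c)$. The claim follows from (8) and Markov's inequality. ∎

### A.4. Proof of Theorem 3.1

We may assume that $f$ is large. Let $\Pi=I-\mathbf 1\mathbf 1^T/f$. Steps 1–4 show that $L\succeq cf\,\Pi$ outside an event of probability $Ce^{-cf}$.

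*Step 1: Row sums.* By (5), Bernstein's inequality and a net of the unit sphere, we may assume that $\mathcal X_0$ holds, that $\sigma_f^2\ge cm$, and that
$$\|ZAZ^T-(\operatorname{tr}A)I\|+\|ZZ^T-mI\|\le C\sqrt{mf}.$$
The symmetric matrices $K$ and $N$ are similar to $ZAZ^T$ and $(ZAZ^T)^{-1}ZZ^T$, respectively. The eigenvalues of $N$ are thus values of $x^TZZ^Tx/x^TZAZ^Tx$, where the denominator is at least $cm$ for unit $x$. It follows that
$$\|K^\circ\|\le C\sqrt{mf},\qquad \|N^\circ\|\le C\sqrt{f/m}.\tag{9}$$
By Cauchy–Schwarz, $\sum_j|J_{ij}|\le\|K^\circ\|\|N^\circ\|\le Cf$. The absolute row sums of $L$, and hence its norm, are at most $Cf$.

*Step 2: Expansion.* Apply Lemma 4.3(i), Markov's inequality and a union bound over at most $f^s$ sets of each size $s$. With probability at least $1-Ce^{-cf}$, every $S$ with $|S|\le f/2$ satisfies
$$\sum_{i\in S,\,j\notin S}K_{ij}^2\ge\sigma_f^4\cdot c\,f|S|/m\ge c\,mf|S| .$$

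Suppose a weighted graph has degrees at most $\Delta$, and all such cuts have weight at least $\iota|S|$. Cheeger's inequality [16] states that its Laplacian has spectral gap at least $\iota^2/(2\Delta)$. Here $\Delta\le Cmf$ by (9), so
$$\sum_{i,j}K_{ij}^2(x_i-x_j)^2\ge c\,mf\,\|\Pi x\|^2\quad\text{for all }x.\tag{10}$$
This event depends only on $(D,U)$. We condition on values for which it and $\mathcal X_0$ hold.

*Step 3: One direction.* Fix $0<\delta\le1/4$. Let $\|x\|\le1$ and $\|x\|_\infty\le b$. Define
$$t^2=\delta/b^2,\qquad y_i=(1-t^2x_i^2)^{1/2},\qquad R=t^2xx^T+yy^T .$$
Then $R$ is a correlation matrix with nonnegative entries, so
$$1-R_{ij}^2\ge1-R_{ij}\ge\tfrac12t^2(x_i-x_j)^2 .$$
Lemma 4.2, (10) and Markov's inequality give
$$t^2x^TLx+y^TLy\ge c_1ft^2\|\Pi x\|^2-2\delta ft^2,$$
except with probability $\exp(-\delta^2f/b^2)$. The constant $c_1$ does not depend on $\delta$ or $b$.

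Since $L\mathbf 1=0$ and $\|\mathbf 1-y\|^2\le t^4b^2=\delta t^2$, we have $y^TLy\le C\delta ft^2$ on the event of Step 1. With $\widetilde L=L-c_1f\Pi$, it follows that
$$x^T\widetilde Lx\ge-C\delta f.\tag{11}$$

*Step 4: All directions.* Put $b_0=\delta/\sqrt{1+\log(3/\delta)}$, $b_l=b_0\delta^l$ and $k=\lceil\delta^{-2}\rceil$. Consider two subsets of the unit ball.

- The vectors with $\|x\|_\infty\le b_0$ have a $\delta$-net of size at most $(3/\delta)^f$. Step 3 with $b=b_0$ applies to the whole net, except with probability $e^{-f}$.
- The vectors with at most $s=\lceil b_k^{-2}\rceil$ nonzero entries have a $\delta$-net of size at most $(3f/\delta)^s$. Step 3 with $b=1$ applies to the whole net, except with probability $(3f/\delta)^se^{-\delta^2f}$.

Since $\|\widetilde L\|\le Cf$, inequality (11) extends from the nets to both subsets.

Now let $x$ be any unit vector. For some $0\le l<k$, the entries with modulus in $(b_{l+1},b_l]$ have total Euclidean norm at most $\delta$. Deleting them changes $x^T\widetilde Lx$ by at most $C\delta f$.

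Let $x'$ keep the entries of modulus above $b_l$, and let $x''$ keep those of modulus at most $b_{l+1}$. Both satisfy (11). The row sum bound gives
$$|x'^T\widetilde Lx''|\le Cf\,\|x'\|_1\|x''\|_\infty\le Cf\,b_{l+1}/b_l=C\delta f .$$
So (11) holds for all unit vectors, with $C$ independent of $\delta$. Taking $\delta$ to be a small constant and using $L\mathbf 1=0$, we obtain $L\succeq\frac12c_1f\Pi$.

*Step 5: Approximate parameters.* Let $e$ be the left side of (3). Every product of an eigenvalue of $A\widehat\Theta$ and an eigenvalue of $B\widehat\Phi$ is $1+O(e)$. After moving a scalar between the two factors, we may therefore assume $\|\widehat\Theta-\Theta\|+\|\widehat\Phi-\Phi\|\le Ce$.

Let $\widehat K,\widehat N,\widehat L$ be the corresponding versions of $K,N,L$. Then $\|\widehat K-K\|\le Cme$ and $\|\widehat N-N\|\le Ce$. The row sum argument of Step 1 gives
$$\|\widehat L-L\|\le C(e\sqrt{mf}+me^2)\le c_1f/4,$$
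provided the constant in (3) is small enough. Since $\widehat L\mathbf 1=0$, we get $\widehat L\succeq\frac14c_1f\Pi$.

Hence $\langle\widehat L,R\rangle>0$ for every correlation matrix $R\ne\mathbf 1\mathbf 1^T$. After conjugation by $\operatorname{diag}(\varepsilon^*)$, this says that $\varepsilon^*\varepsilon^{*T}$ is the unique solution of (2). ∎

### A.5. Proof of Theorem 3.2

We use Theorem 3.3 of [18] with one instance. Its sparsity and stable rank conditions hold for large $f$, because $d^2\log m=o(f)$. It provides a function of $T$ which, with probability at least $1-3/m^2$, is a Kronecker product of positive definite matrices satisfying
$$\|\widehat\Theta\otimes\widehat\Phi-\Theta\otimes\Phi\|\le Cd\sqrt{(\log m)/f}.$$
The right side is $o(\sqrt{f/m})$, so Theorem 3.1 applies.

On the event of success, $\zeta\widehat X=\zeta'X$ for a fair sign $\zeta'$ independent of $X$. Since $\zeta'X$ has the law of $X$, the total variation bound follows. The map $T\mapsto\zeta\widehat X$ does not involve the parameters, and $T$ is a function of $X$. The Le Cam distance between the two experiments therefore tends to zero. ∎

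### A.6. Proof of Lemma 5.1

(i) Left multiplication by a reflection commuting with $\Xi$ preserves $W$, so we may work on $SO(n)$. In the Frobenius metric, this group has Ricci curvature $(n-2)/4$. The computation behind (4) bounds the Hessian of $H=\frac12\langle G,W\rangle$ by $2\|G\|\|\Xi\|=o(n)$. The Bakry–Émery criterion and Herbst's argument [2] give the claim.

(ii) By (4), the law is $o(n)$-smooth. Lemma 4.1(iv) gives $\mathbb EW_{ab}^2\ge(1-o(1))\delta^2/n$ for $a\ne b$.

Take $\Xi$ diagonal. The numbers $\mathbb EO_{ka}^2$ sum to one over $k$, and each is at least $1/\bar n$. Hence
$$\sum_b\mathbb EW_{ab}^2=\sum_k\xi_k^2\,\mathbb EO_{ka}^2\le n\delta^2/\bar n+\|\Xi\|^2(1-n/\bar n)=(1+o(1))\delta^2 .$$
The entrywise lower bounds and this upper bound on the row sums together give (ii).

(iii) Let $\partial_{ab}$ be the derivative along $O\exp(\theta\Omega_{ab})$, where $\Omega_{ab}=e_ae_b^T-e_be_a^T$. Then $\partial_{ab}W=[W,\Omega_{ab}]$. For $\varphi=\langle\Gamma,W\rangle$, direct computation gives
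$$\sum_{a<b}\partial_{ab}^2\varphi=-2n\varphi,\qquad \sum_{a<b}(\partial_{ab}\varphi)^2=2\|[\Gamma,W]\|_F^2,$$
$$\chi:=\sum_{a<b}\partial_{ab}H\,\partial_{ab}\varphi=\langle[G,W],[\Gamma,W]\rangle .$$
Integrating $\partial_{ab}\{(\varphi-\mathbb E\varphi)\partial_{ab}\varphi\}$ by parts and summing, we get
$$2n\operatorname{Var}\varphi=2\,\mathbb E\|[\Gamma,W]\|_F^2-\operatorname{Cov}(\varphi,\chi).$$

The Lipschitz constants of $\varphi$ and $\chi$ are $O(\delta\|\Gamma\|_F)$ and $O(n\delta^2\|\Gamma\|_F)$. By (i), their covariance is $O(\delta^3\|\Gamma\|_F^2)$.

Pass to an eigenbasis of $\Gamma$, with eigenvalues $\gamma_a$. This only conjugates $G$, so (ii) gives
$$\mathbb E\|[\Gamma,W]\|_F^2=\sum_{a,b}(\gamma_a-\gamma_b)^2\,\mathbb EW_{ab}^2=(2+o(1))\,\delta^2\|\Gamma\|_F^2.\qquad∎$$

### A.7. Proof of Theorem 3.3

The singular values of $X$ are $1+o(1)$ times those of $Z$. Let $\mathcal I$ index the $\lfloor f/\log f\rfloor$ smallest ones. By (5) and the Marchenko–Pastur law [3], with probability tending to one $\mathcal X_0$ holds and
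$$\|X\|_F^2\sim fm,\qquad \sigma_i^2\sim(\sqrt m-\sqrt f)^2\ \text{ uniformly over }i\in\mathcal I .$$
We condition on such a $D$.

(i) It suffices to show that $J(S)>0$ whenever $1\le|S|\le f/2$. Fix a small $\delta>0$, and apply Lemma 4.3(ii).

If $|S|\le\delta f$, then $\lambda(S^c)\ge(1-C\delta)fm$, so
$$\mathbb P(J(S)\le0\mid D)\le f^{-|S|\tau(1-C\delta)/2}.$$
Choose $\delta$ with $\tau(1-C\delta)>2$. The sum over these sets then tends to zero.

For larger sets, the bound is $\exp(-c\delta f\log f)$. There are at most $2^f$ of them, so their sum also tends to zero.

(ii) We show that $\min_{i\in\mathcal I}L_{ii}<0$ with probability tending to one. Since $L_{ii}=J(\{i\})$, reversing a single sign then increases the likelihood, and the optimal rule $\widehat X_{\rm ML}$ fails.

*Step 1: Row norms.* Let
$$\rho_i=\sum_{j\ne i}K_{ij}^2=\sigma_i^2\sum_{j\ne i}\sigma_j^2F_{ij}^2 .$$
Apply Lemma 5.1 to $U$ given $(D,V)$. By part (ii), the last sum has mean $(1+o(1))m\beta^2$. Its square root is $O(\sqrt m\beta)$-Lipschitz. By part (i), all $f$ square roots are within $O(\beta\sqrt{\log f})$ of their means with probability tending to one. We may therefore condition on $(D,U)$ such that
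$$\alpha^2\rho_i/m\sim\Lambda\quad\text{uniformly over }i\in\mathcal I.\tag{12}$$

*Step 2: Moment generating functions.* Let $\Gamma_i$ keep only the off-diagonal entries in row and column $i$ of $K$. Then $L_{ii}=-\frac12\langle\Gamma_i,N\rangle$ and $\|\Gamma_i\|_F^2=2\rho_i$. Tilting the law of $V$ by $e^{-zL_{ii}}$ replaces $K$ with $K-z\Gamma_i$.

Put $\psi_i(z)=\log\mathbb Ee^{-zL_{ii}}$. By Lemma 5.1(iii) and (12), $\psi_i''\sim\Lambda$ uniformly on $[0,3]$. At $z=1$ the tilted law is invariant under $v_i\mapsto-v_i$, so $\psi_i'(1)=0$. Therefore
$$\psi_i'(z)=(z-1+o(1))\Lambda,\qquad \psi_i(z)=(z^2/2-z+o(1))\Lambda.\tag{13}$$

Call distinct indices $i,j\in\mathcal I$ a *light pair* if $\alpha^2K_{ij}^2\le m$. By (12), each $i$ belongs to only $O(\Lambda)$ pairs that are not light. We have $\|\Gamma_i+\Gamma_j\|_F^2=2\rho_i+2\rho_j+4K_{ij}^2$, and $\mathbb E(L_{ii}+L_{jj})\sim2\Lambda$ by (13). For light pairs, the same variance computation gives
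$$\log\mathbb Ee^{-z(L_{ii}+L_{jj})}=(z^2-2z+o(1))\Lambda.\tag{14}$$

*Step 3: Second moment.* Fix $z\in(1,2)$ with $z^2\tau<2$, and let $\mathcal E_i=\{L_{ii}\le-(z-1)\Lambda\}$.

Under the tilt with parameter $z'\in(z,3)$, the variable $L_{ii}$ has mean $(1-z'+o(1))\Lambda$ and variance $O(\Lambda)$. Chebyshev's inequality and a change of measure give $\mathbb P(\mathcal E_i)\ge e^{-(z'^2/2+o(1))\Lambda}$. We let $z'\downarrow z$, and apply Chernoff's bound with (14) to light pairs. This gives
$$\mathbb P(\mathcal E_i)\ge f^{-z^2\tau/2-o(1)},\qquad \mathbb P(\mathcal E_i\cap\mathcal E_j)\le f^{-z^2\tau+o(1)} .$$

Let $Q$ count the $i\in\mathcal I$ for which $\mathcal E_i$ occurs. Then $\mathbb EQ\to\infty$ and
$$\mathbb EQ^2\le O(\Lambda)\,\mathbb EQ+f^{o(1)}(\mathbb EQ)^2 .$$
Consequently $\mathbb P(Q>0)\ge f^{-o(1)}$.

*Step 4: Concentration.* The variable $L_*=\min_{i\in\mathcal I}L_{ii}$ is $O(\sqrt{m\Lambda})$-Lipschitz in $V$. Lemma 5.1(i) gives
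$$\mathbb P\big(|L_*-\mathbb EL_*|\ge(z-1)\Lambda/2\big)\le2f^{-c'}$$
for some fixed $c'>0$. If $\mathbb EL_*>-(z-1)\Lambda/2$, then $\mathbb P(Q>0)\le2f^{-c'}$, which contradicts Step 3 for large $f$. So $\mathbb EL_*\le-(z-1)\Lambda/2$, and $\mathbb P(L_*\ge0)\le2f^{-c'}\to0$. ∎

### A.8. Proof of Theorem 3.4

Up to a global sign, $\widehat X_{\rm ML}$ reverses the true signs on a set $S$ with $J(S)\le0$ and $\lambda(S)\le\lambda(S^c)$. On $\mathcal X_0$, Lemma 4.3(ii) shows that each set with $\lambda(S)\le\lambda(S^c)$ satisfies
$$\mathbb P(J(S)\le0\mid D)\le e^{-c\alpha^2\beta^2\lambda(S)}.\tag{15}$$

(i) By (5), $\sigma_f\ge(\sqrt m-\sqrt f)/(2\kappa)$ except with probability $e^{-c\Lambda}$. On this event, the sum of (15) over nonempty sets is at most $\sum_{s\ge1}f^se^{-cs\Lambda}$. This proves the claim.

(ii) Apply (15) with a union bound over $2^f$ sets. Except with probability $Ce^{-cf}$, the reversed set has $\lambda(S)\le Cf/(\alpha^2\beta^2)$. The claim follows because $\operatorname{corr}(\widehat X_{\rm ML})=1-2\lambda(S)/\|X\|_F^2$.

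(iii) Let $\mathbb Q$ be the centered normal law with precision matrix
$$\Theta\otimes I+I\otimes\Phi-I=\Theta\otimes\Phi-(\Theta-I)\otimes(\Phi-I).$$
Let $a_k,b_l$ be the eigenvalues of $A,B$, and put $t_{kl}=(1-a_k)(1-b_l)$. The eigenvalues of this precision matrix relative to $\Theta\otimes\Phi$ are $1-t_{kl}$. Since $|t_{kl}|\le1/2$, the law is well defined, and
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\tfrac12\sum_{k,l}\{-t_{kl}-\log(1-t_{kl})\}\le\tfrac12\sum_{k,l}t_{kl}^2=\tfrac12fm\alpha^2\beta^2 .$$

The density of $\mathbb Q$ depends only on $T$. Under $\mathbb Q$, the signs are therefore independent and fair given $T$.

We can write $\operatorname{corr}(Y)=|\sum_i\varepsilon_i^*w_i|$, where $w$ is a function of $T$ and $\|w\|^2\le\sigma_1^2/\|X\|_F^2\le C/f$ on $\mathcal X_0$. Hoeffding's inequality gives
$$\mathbb E_{\mathbb Q}\exp\{cf\operatorname{corr}(Y)^2\mathbf 1_{\mathcal X_0}\}\le2 .$$
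The claim follows from the inequality $\mathbb E_{\mathbb P}\varphi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^\varphi$ and the bound on $\mathbb P(\mathcal X_0^c)$.

(iv) When $m=f$, the variables $\sqrt f\,\sigma_f(Z)$ are tight [6]. Together with (5), this gives $\sigma_1\sigma_f\le C$ with probability at least $1/2$. On that event,
$$\sum_j|\bar J_{fj}|\le\kappa^2\sigma_1\sigma_f\le C .$$
Reversing the last sign then changes any probability in (1) by a bounded factor. Hence no pair $\pm\varepsilon$ has conditional probability above $1-c$. ∎
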